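# REGRESSION QUANTILES WITH ERRORS-IN-VARIABLES OF UNKNOWN DISTRIBUTION: THE KNOWN-ERROR RATE FOR DESIGNS WITH SHARP EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate is observed once, with an independent centred error of finite variance and unknown distribution. Suppose that its density is bounded away from zero on its support, an unknown compact interval, and that the joint law has smoothness $s>1$ in the covariate there. Suppose also that the conditional laws of the response at the two ends differ, and that a weak completeness condition holds. We estimate regression quantiles at interior points with positive conditional density at the rate $n^{-s/(2s+2\beta+1)}$, for every ordinary smooth error of unknown order $\beta$. No replicates, instruments or validation data are used. The rate cannot be improved even if the error is known to have a given Gamma distribution. If either condition at the ends is dropped, no polynomial rate holds uniformly. Under further conditions, an undersmoothed version of the estimator is asymptotically normal.

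*Key words and phrases.* Blind deconvolution, conditional quantiles, errors-in-variables, minimax rates, unknown error distribution.

## 1. INTRODUCTION

Let $(X,Y)$ be a pair of real random variables and let $F(y|x)$ be the conditional distribution function of $Y$ given $X=x$. For a fixed $0<p<1$, the regression quantile is $q(x)=\inf\{y:F(y|x)\ge p\}$. We observe $n$ independent copies $(X_j^e,Y_j)$ of $(X^e,Y)$, where

$$X^e=X+\eta \tag{1.1}$$

and $\eta$ is independent of $(X,Y)$, with characteristic function $\Phi_\eta$.

Ioannides & Matzner-Lober (2003) estimate $q(x)$ by inverting a deconvoluting kernel estimator of $F(\cdot|x)$. When $|\Phi_\eta(t)|$ is of order $|t|^{-\beta}$ and two derivatives are available, their expansions give the rate $n^{-2/(5+2\beta)}$. Fan & Truong (1993) found the same rate for the conditional mean. Both estimators require the distribution of $\eta$. Later work on conditional densities and quantiles also specifies an error law (Huang & Zhou, 2020; Li et al., 2026).

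That law is seldom known, and the usual remedy is more data: a sample of errors (Johannes, 2009; Dattner et al., 2016), replicates (Li & Vuong, 1998; Delaigle et al., 2008) or an instrument (Schennach, 2008). Less is known without such data. Schennach & Hu (2013) prove identification when the regression error is independent of $X$, which forces all quantile curves to be parallel. Delaigle & Hall (2016) estimate a density under symmetric errors. The closest work is Gassiat et al. (2022). They show that dependence between two components of a signal can identify its law under arbitrary noise with independent components. For compactly supported signals, their minimax rate is a power of $\log\log n/\log n$.

The aim of this article is to recover the known-error rate from the sample $(X_j^e,Y_j)$ alone, with no model for $F(y|x)$. What makes this possible is the most common design assumption of nonparametric regression: the density of $X$ is bounded below on its compact support. The density then jumps at both ends. If the conditional laws of $Y$ at the two ends differ, the response separates the two blurred jumps, and they reveal the error law at high frequencies. Together with a completeness condition taken from Gassiat et al. (2022), this gives the rate $n^{-s/(2s+2\beta+1)}$ for smoothness $s>1$. Kneip et al. (2015) used a boundary jump to estimate the variance of a normal error. Here the whole error law is unknown, and it need not be symmetric.

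The article is organised as follows. Section 2 constructs the estimator. Section 3 gives its rate, the lower bounds and its limit distribution. The proofs are in the Appendix.

## 2. NOTATIONS

**2.1. Conditional quantiles and deconvoluting kernels.** Let $X$ have density $f_X$ with support $[a,b]$, and put $\ell=b-a$ and

$$\Psi(x,y)=f_X(x)F(y|x),\qquad y\in(-\infty,\infty].$$

Thus $\Psi(x,\infty)=f_X(x)$. Fourier transforms act on $x$ and are written $\hat g(t)=\int e^{itx}g(x)\,dx$. Let $K$ be a kernel such that $\hat K$ is even, nonnegative, infinitely differentiable, equal to one near zero and zero outside $[-1,1]$. Let $T\ge1$ be the inverse bandwidth and $K_T(x)=TK(Tx)$. The deconvoluting kernel (Stefanski & Carroll, 1990; Fan, 1991) is

$$W(x)=\frac1{2\pi}\int e^{-itx}\frac{\hat K(t/T)}{\Phi_\eta(t)}\,dt. \tag{2.1}$$

When $\Phi_\eta$ is known, $\Psi(x,y)$ is estimated by $n^{-1}\sum_jW(x-X_j^e)\mathbf 1_{\{Y_j\le y\}}$.

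We treat all levels $y$ together. Let $\lambda$ be the equal mixture of the standard normal law and the point mass at $+\infty$. Let $\mathcal H$ be the complex space $L^2(\lambda)$, with norm $\|\cdot\|$ and inner product linear in the first argument. The supremum norm in $y$ is $|\cdot|_\infty$. We regard $\Psi(x)=\Psi(x,\cdot)$, $Z=\mathbf 1_{\{Y\le\cdot\}}$ and $Z_j=\mathbf 1_{\{Y_j\le\cdot\}}$ as elements of $\mathcal H$. For scalar or $\mathcal H$-valued functions, $\|\cdot\|_2$ and $\|\cdot\|_{[R]}$ are the $L^2$ norms on $\mathbb R$ and on $[-R,R]$.

**2.2. An estimated deconvoluting kernel.** Put $h(x)=\Psi(a+x)$ and

$$G_n(t)=\frac1n\sum_{j=1}^ne^{itX_j^e}Z_j,\qquad G(t)=\mathbb EG_n(t)=\Phi_\eta(t)e^{ita}\hat h(t).$$

The error multiplies the vector $\hat h(t)$ by a scalar, so it does not change its direction. This observation underlies least squares blind identification of finite filters without common zeros (Xu et al., 1995), from which we take the form of our criterion.

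Fix $s>1$ and $M\ge1$. Let $C^s$ be the Hölder space, in which, for integer $s$, the derivative of order $s-1$ is Lipschitz. Let $\mathcal G$ be the set of functions $g(x,y)\ge0$, nondecreasing in $y\in(-\infty,\infty]$, with the following properties:

- $g$ vanishes for $x$ outside an interval $[0,\ell(g)]$, where $1/M\le\ell(g)\le2M$;
- on that interval, $\|g(\cdot,y)\|_{C^s}\le M$ for all $y$, and $g(x,\infty)\ge1/M$;
- $\int g(x,\infty)\,dx=1$.

Let $\Pi_n(t)$ be the orthogonal projection of $\mathcal H$ on the span of $G_n(t)$, and put $\omega(t)=\{T/(1+|t|)\}^{1/4}$. Choose a measurable minimiser

$$g_n\in\arg\min_{g\in\mathcal G}\ \|\omega\,(I-\Pi_n)\hat g\|_{[T]}. \tag{2.2}$$

One exists because $\mathcal G$ is compact (Section 4.1). For each value of $\ell(g)$ the problem is convex. Define

$$\ell_n=\ell(g_n),\qquad a_n=\frac1n\sum_jX_j^e-\int xg_n(x,\infty)\,dx,\qquad B_n(t)=\frac{\langle\hat g_n(t),G_n(t)\rangle}{\|G_n(t)\|^2}.$$

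Quantities which are undefined for a given sample are set to zero. Let $W_n$ be the kernel (2.1) with $1/\Phi_\eta(t)$ replaced by $e^{ita_n}B_n(t)$, and put

$$\tilde\Psi_n(x)=\frac1n\sum_{j=1}^nW_n(x-X_j^e)Z_j .$$

**2.3. Echo correction.** The two edges $u=\Psi(a)$ and $v=\Psi(b)$ are estimated by

$$u_n=\frac{\partial_x\tilde\Psi_n(a_n)}{TK(0)},\qquad v_n=-\frac{\partial_x\tilde\Psi_n(a_n+\ell_n)}{TK(0)}.$$

For $z\in\mathcal H$, write its orthogonal projection on the span of $u,v$ as $u^*(z)u+v^*(z)v$. Define $u_n^*,v_n^*$ in the same way from $u_n,v_n$.

To motivate the last step, note that a small high-frequency mistake in $W_n$ acts mainly on the two jumps of $\Psi$. It adds to $\tilde\Psi_n(x)$ a term of the form $k(x)u-k(x-\ell)v$. The same mistake leaves echoes at $x+\ell$ and $x-\ell$, where $\Psi$ is zero, and $k(x)$ and $k(x-\ell)$ can be read from them. We therefore set

$$\Psi_n(x)=\tilde\Psi_n(x)+v_n^*\big(\tilde\Psi_n(x+\ell_n)\big)u_n+u_n^*\big(\tilde\Psi_n(x-\ell_n)\big)v_n, \tag{2.3}$$

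$$F_n(y|x)=\frac{\Psi_n(x,y)}{\Psi_n(x,\infty)},\qquad q_n(x)=\inf\{y:F_n(y|x)\ge p\}. \tag{2.4}$$

The bandwidth must also be chosen without knowing $\Phi_\eta$. Let $T_n$ be the largest $T\in\{1,2,4,\dots\}$ such that

$$\mu_n(T):=\min_{|t|\le T}(1+|t|)\|G_n(t)\|\ \ge\ T^{s+1/2}n^{-1/2}, \tag{2.5}$$

with $T_n=1$ if there is none. The procedure uses $s$ and $M$. It does not use $a$, $b$, $\beta$ or $\Phi_\eta$.

## 3. UNKNOWN ERROR CASE

**3.1. Assumptions.** Fix a continuous function $\kappa:\mathbb C\to(0,\infty)$.

**Assumption (A)**

(i) $\eta$ is independent of $(X,Y)$, $\mathbb E\eta=0$ and $\mathbb E\eta^2\le M$.

(ii) $f_X$ vanishes outside $[a,b]\subset[-M,M]$, and $f_X\ge1/M$ on $[a,b]$.

(iii) $\|\Psi(\cdot,y)\|_{C^s[a,b]}\le M$ for all $y\in(-\infty,\infty]$.

**Assumption (C)**

(i) $\|F(\cdot|a)-F(\cdot|b)\|\ge1/M$.

(ii) $\|\mathbb E(e^{izX}Z)\|\ge\kappa(z)$ for all $z\in\mathbb C$.

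**Assumption (Q)**

(i) The point $x$ lies in $[a+1/M,b-1/M]$.

(ii) $F(\cdot|x)$ has a density $f(\cdot|x)\ge1/M$ on $[q(x)-1/M,q(x)+1/M]$.

**Assumption (E.OS)** For some $\beta\ge0$ and all $t$, $M^{-1}\le(1+|t|)^\beta|\Phi_\eta(t)|\le M$.

**Comments.** A single law satisfies (C), for some $M$ and $\kappa$, exactly when $F(\cdot|a)\ne F(\cdot|b)$ and there is no $z$ for which $\mathbb E(e^{izX}|Y)=0$ almost surely. The latter is a one-sided version of the identifying condition of Gassiat et al. (2022). It asks for completeness against exponentials only.

For example, let $Y=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$ and $m$ continuous and strictly monotone. The laws at the two ends differ. If $\mathbb E(e^{izX}|Y)=0$, then $\mathbb Ee^{izX+i\tau m(X)}$ vanishes for small $\tau$, hence for all $\tau$ by analyticity. This is impossible since $m$ is injective, so (C) holds. By (4.1) and (4.2) below, (C) survives, with other constants, every perturbation of $\Psi$ which is small in $C^1[a,b]$ uniformly in $y$. It therefore imposes no functional form on the quantile curves.

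**3.2. Results.** In Lemma 3.1 and Theorem 3.2 the law of $(X,Y,\eta)$ may change with $n$, while $s$, $M$ and $\kappa$ stay fixed. The conclusions are therefore uniform over the class. Put $\mu(T)=\min_{|t|\le T}|\Phi_\eta(t)|$ and

$$N_n(x)=\frac1n\sum_j\big\{W(x-X_j^e)Z_j-\mathbb E\,W(x-X^e)Z\big\},$$

$$L_n(x)=N_n(x)+v^*(N_n(x+\ell))u+u^*(N_n(x-\ell))v .$$

Here $N_n$ is the stochastic error of the estimator which knows $\Phi_\eta$.

**Lemma 3.1.** *Assume (A), (C) and (Q)(i). Let $T\to\infty$ be nonrandom, put*

$$r=T^{-s}+\frac{\sqrt{T/n}}{\mu(T)},$$

*and suppose that $Tr\to0$. Then $|L_n(x)|_\infty=O_P(r)$ and*

$$|\Psi_n(x)-\Psi(x)-L_n(x)|_\infty=O_P(T^{-s})+o_P(r).$$

The two terms of $r$ are equal at the unique solution $T_n^*$ of $\mu(T)=T^{s+1/2}n^{-1/2}$. For a fixed error law whose characteristic function has no real zero, $T_n^*\to\infty$.

**Theorem 3.2 (Rate of convergence).** *Assume (A), (C), (Q) and $T_n^*\to\infty$. With the bandwidth (2.5),*

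$$\sup_y|F_n(y|x)-F(y|x)|+|q_n(x)-q(x)|=O_P\big((T_n^*)^{-s}\big).$$

*In particular, under (A), (C), (Q) and (E.OS) with a fixed $\beta$,*

$$q_n(x)-q(x)=O_P\big(n^{-s/(2s+2\beta+1)}\big).$$

**Comments.** For $s=2$ this is the rate which Ioannides & Matzner-Lober (2003) obtain with a known error law. The same estimator has the usual rate $n^{-s/(2s+1)}$ when there is no error. For normal errors it has the familiar deconvolution rate $(\log n)^{-s/2}$, which we do not claim is optimal for compactly supported designs.

The next theorem shows that the ordinary smooth rate is minimax, and that both conditions at the ends are needed.

**Theorem 3.3 (Lower bounds).** *Let $s>1$, $\beta>0$ and $x=1/2$. There are $M$ and $\kappa$ for which the following statements hold, with infima taken over all estimators.*

*(i) Let $\eta$ be known to have the centred Gamma law, $\Phi_\eta(t)=e^{-i\beta t}(1-it)^{-\beta}$, or the symmetric Gamma law, $\Phi_\eta(t)=(1+t^2)^{-\beta/2}$. For some $c>0$,*

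$$\liminf_n\ \inf_{\tilde q}\ \sup\ \mathbb P\big(|\tilde q-q(x)|\ge cn^{-s/(2s+2\beta+1)}\big)>0,$$

*where the supremum is over the laws of $(X,Y)$ satisfying (A), (C) and (Q).*

*(ii) Take the supremum over the laws of $(X,Y,\eta)$ satisfying (A), (C), (Q) and (E.OS), with either one of two changes: (C)(i) is dropped, or $f_X\ge1/M$ is required only on the middle half of $[a,b]$. Then, for every $\epsilon>0$,*

$$\liminf_n\ \inf_{\tilde q}\ \sup\ \mathbb P\big(|\tilde q-q(x)|\ge n^{-\epsilon}\big)\ge1/2 .$$

For the limit distribution, write $q=q(x)$ and

$$U_0=\mathbf 1_{\{Y\le q\}}-p,\qquad U_1=f_X(a)\{F(q|a)-p\}\,v^*(Z),\qquad U_{-1}=f_X(b)\{F(q|b)-p\}\,u^*(Z).$$

Let $S_j$ be the convolution of $f_X(\cdot)\,\mathbb E(U_j^2|X=\cdot)$ with the law of $\eta$. It is a version of $f_{X^e}(\cdot)\,\mathbb E(U_j^2|X^e=\cdot)$.

**Theorem 3.4 (Asymptotic normality).** *Fix a law satisfying (A), (C), (Q) and (E.OS) with $\beta>0$. Suppose that all conditional distribution functions of $Y$ given $X$ are continuous, that $f(\cdot|x)$ is continuous at $q$, and that $t^\beta\Phi_\eta(t)\to d\in\mathbb C$ as $t\to+\infty$. Let $T$ be nonrandom, with $T^{2\beta+3}/n\to0$ and $T^{2s+2\beta+1}/n\to\infty$. Then*

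$$\sqrt{nT^{-1-2\beta}}\,\big(q_n(x)-q(x)\big)\to\mathcal N(0,\sigma^2)$$

*in distribution, where*

$$\sigma^2=c_K\,\frac{S_0(x)+S_1(x+\ell)+S_{-1}(x-\ell)}{f_X^2(x)f^2(q|x)},\qquad c_K=\frac1{2\pi|d|^2}\int|t|^{2\beta}\hat K^2(t)\,dt .$$

**Comments.** The term $S_0$ alone gives the variance of the estimator which knows $\Phi_\eta$. It involves the law of $Y$ given $X^e=x$, so in general it does not reduce to the expression in $p(1-p)$ displayed by Ioannides & Matzner-Lober (2003). The two echo terms are the whole first-order price which our estimator pays for not knowing the error law.

## 4. APPENDIX

In Sections 4.1–4.4, the constants $c,C>0$ depend only on $s$, $M$, $\kappa$ and $K$. We put $\gamma=\min(s-1,1)$.

### 4.1. Preliminaries

The set $\mathcal G$ is compact in the following sense. Every sequence has a subsequence along which $\ell(g)$ converges and $g(\ell(g)\,\cdot)$ converges in $C^1([0,1];\mathcal H)$, and the limit comes from an element of $\mathcal G$. Indeed, Helly's theorem gives convergence of the rescaled functions at every $y$ and every rational $x$. The Arzelà–Ascoli theorem turns this into $C^1$ convergence for each $y$, and dominated convergence in $y$ finishes the argument.

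Let $g\in\mathcal G$, with $\ell=\ell(g)$, $u=g(0)$ and $v=g(\ell)$. Let $g'$ be its derivative on $(0,\ell)$, extended by zero, and put $\Lambda(z)=\max(1,|e^{iz\ell}|)$. Integration by parts gives, for $z\in\mathbb C$,

$$-iz\hat g(z)=u-e^{iz\ell}v+\widehat{g'}(z),\qquad |\widehat{g'}(z)|_\infty\le\frac{C\Lambda(z)}{(1+|z|)^\gamma},\qquad|\hat g(z)|_\infty\le\frac{C\Lambda(z)}{1+|z|}. \tag{4.1}$$

For the middle bound with $|z|\ge1$, approximate $g'$ on $[0,\ell]$ within $C|z|^{-\gamma}$ by a function with Lipschitz constant $C|z|^{1-\gamma}$, and integrate by parts again.

Under (A) and (C), the true function $h$ belongs to $\mathcal G$ and satisfies

$$\|\alpha u+\alpha'v\|\ge c(|\alpha|+|\alpha'|)\quad(\alpha,\alpha'\in\mathbb C),\qquad\|\hat h(z)\|\ge\kappa(z)e^{-M|z|}.$$

For the first inequality, evaluate a combination of $F(\cdot|a)$ and $F(\cdot|b)$ at $y=\infty$ to bound the sum of its coefficients, and then use (C)(i). Let $\mathcal G_0$ be the closed subset of $\mathcal G$ defined by these two inequalities. For $h\in\mathcal G_0$, the first inequality and (4.1) for large $|z|$, and the second for bounded $|z|$, give

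$$\|\hat h(z)\|\ge c\,\Lambda(z)/(1+|z|),\qquad z\in\mathbb C. \tag{4.2}$$

For $h\in\mathcal G_0$, with length $\ell$ and edges $u,v$, let $\Pi(t)$ be the orthogonal projection on the span of $\hat h(t)$. Define the echo operator

$$E(t)z=z+e^{-it\ell}v^*(z)u+e^{it\ell}u^*(z)v,\qquad z\in\mathcal H,\ t\in\mathbb R .$$

It is uniformly bounded and annihilates $u-e^{it\ell}v$. Hence

$$-itE(t)\hat h(t)=E(t)\widehat{h'}(t). \tag{4.3}$$

By (4.1) and (4.2), $\|E(t)\Pi(t)\|\le C(1+|t|)^{-\gamma}$, so that

$$\|E(t)z\|\le C\|(I-\Pi(t))z\|+C(1+|t|)^{-\gamma}\|z\|. \tag{4.4}$$

If $f\in L^2(\mathbb R;\mathcal H)$ vanishes outside $[0,\ell]$, then $E\hat f$ is the Fourier transform of $f+v^*(f(\cdot+\ell))u+u^*(f(\cdot-\ell))v$. This function equals $f$ on $(0,\ell)$. Plancherel's identity and (4.4) now give the key inequality

$$\|f\|_2\le C\|(I-\Pi)\hat f\|_2+C\|(1+|t|)^{-\gamma}\hat f\|_2. \tag{4.5}$$

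This inequality and the next lemma are related to the theory of the continuous resultant operator (Gohberg & Heinig, 1976). We use no result from that theory.

**Lemma 4.1.** *Let $h\in\mathcal G_0$.*

*(i) If $f\in L^2(\mathbb R;\mathcal H)$ vanishes outside $[0,\ell]$ and $(I-\Pi)\hat f=0$ almost everywhere, then $f$ is a constant multiple of $h$.*

*(ii) If $g\in\mathcal G$ and $(I-\Pi)\hat g=0$ almost everywhere, then $g=h$.*

*Proof.* (i) For bounded linear functionals $\alpha,\alpha'$ on $\mathcal H$, the entire function $\alpha(\hat f)\alpha'(\hat h)-\alpha'(\hat f)\alpha(\hat h)$ vanishes on $\mathbb R$, hence on $\mathbb C$. Since $\hat h$ has no zero, $\hat f=m\hat h$ for a scalar function $m$. Locally $m=\alpha(\hat f)/\alpha(\hat h)$ with a nonzero denominator, so $m$ is entire. From $\|\hat f(z)\|\le C\|f\|_2\Lambda(z)$ and (4.2) we get $m(z)=O(1+|z|)$, so $m$ is affine. Finally $m(t)/(1+|t|)$ is square integrable by (4.2), so $m$ is constant.

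(ii) Let $g$ have length $\ell'$ and edges $u',v'$. By (4.1) and (4.4), the trigonometric polynomial $E(t)(u'-e^{it\ell'}v')$ tends to zero as $t\to\infty$. Its constant term is therefore zero. If $\ell'\ne\ell$, that term is $u'$, which is not zero. So $\ell'=\ell$. Now (i) applies, and the normalisation at $y=\infty$ gives $g=h$. ∎

### 4.2. Stability

**Lemma 4.2.** *Consider sequences $T\to\infty$ and $r\ge T^{-s}$ with $Tr\to0$, and sequences $h\in\mathcal G_0$, $g\in\mathcal G$ with*

$$\|\omega(I-\Pi)\hat g\|_{[T]}=O(r). \tag{4.6}$$

*Put $e=g-h$ and $\delta=\ell(g)-\ell(h)$. Then, for every fixed $R$,*

$$\|\hat e\|_{[T]}=O(r),\qquad\delta=O(rT^{-1/2}),\qquad\|\hat e\|_{[R]}=o(r),\qquad\int xe(x,\infty)\,dx=o(r).$$

*Proof.* We may pass to subsequences freely. Note that $\omega\ge2^{-1/4}$ on $[-T,T]$, that $\omega\to\infty$ uniformly on bounded sets, and that $(I-\Pi)\hat g=(I-\Pi)\hat e$.

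*Step 1: $T\delta\to0$.* By compactness, let $h\to h_\infty\in\mathcal G_0$ and $g\to g_\infty\in\mathcal G$. By (4.6) and Lemma 4.1(ii), $g_\infty=h_\infty$. Thus $\delta\to0$, $\|e\|_2\to0$, and the edges of $g$ differ from those of $h$ by $o(1)$. By (4.1), uniformly on $[T/2,T]$,

$$-itE(t)\hat g(t)=e^{it\ell}(1-e^{it\delta})E(t)v+o(1).$$

Moreover $\|E(t)v\|=\|v+e^{-it\ell}u\|\ge c$. So (4.4) gives

$$|1-e^{it\delta}|\le CT\|(I-\Pi(t))\hat g(t)\|+o(1).$$

The mean of $|1-e^{it\delta}|^2$ over $[T/2,T]$ is therefore $O(Tr^2)+o(1)=o(1)$. This mean is a continuous function of $T\delta$ which vanishes only at zero and tends to 2 at infinity. Hence $T\delta\to0$.

*Step 2: a bound for $\delta$.* Write $e=e_0+e_1$, where $e_0$ is the restriction of $e$ to $J=[0,\min(\ell,\ell+\delta)]$. By Step 1,

$$\hat e_1(t)=\delta e^{it\ell}(v+o(1))\quad\text{uniformly for }|t|\le T. \tag{4.7}$$

Put $\epsilon=\max(\|e_0\|_2,r)$ and $\tau=\epsilon^{1/s}$. Then $\tau\to0$ and $T\tau\ge1$. Cut $J$ into intervals of length between $\tau$ and $2\tau$. On each of them $e_0$ is within $C\tau^s$ of a Taylor polynomial, and $e_0'$ is within $C\tau^{s-1}$ of the derivative of that polynomial. Equivalence of norms on polynomials of fixed degree gives

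$$\sup_J\|e_0\|\le C\epsilon\tau^{-1/2},\qquad\|e_0'\|_{L^2(J)}\le C\epsilon\tau^{-1}.$$

Integration by parts on $J$ then yields

$$\Big(\int_{|t|\ge T/2}\|\hat e_0(t)\|^2dt\Big)^{1/2}\le C\epsilon(T\tau)^{-1/2}. \tag{4.8}$$

By (4.4), $\|(I-\Pi(t))v\|\ge c$ for large $t$. Restricting (4.6) to $[T/2,T]$ and using (4.7) and (4.8), we obtain

$$|\delta|\sqrt T=O\big(r+\epsilon(T\tau)^{-1/2}\big). \tag{4.9}$$

In particular $\delta=o(\epsilon)$.

*Step 3: low frequencies.* The functions $f=e_0/\epsilon$ are bounded in $L^2$, so we may assume that they converge weakly to some $f_\infty$. It is supported in $[0,\ell(h_\infty)]$. By (4.6), the growth of $\omega$ and $\delta=o(\epsilon)$, we have $\|(I-\Pi)\hat f\|_{[R]}\to0$ for every $R$. The projections $\Pi(t)$ converge in norm, locally uniformly, to those of $h_\infty$. Lemma 4.1(i) thus shows that $f_\infty$ is a multiple of $h_\infty$.

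Since $\int e(x,\infty)\,dx=0$ and $\delta=o(\epsilon)$, we have $\int f_\infty(x,\infty)\,dx=0$. Hence $f_\infty=0$. It follows that

$$\|\Pi(t)\hat f(t)\|=\frac{|\langle\hat f(t),\hat h(t)\rangle|}{\|\hat h(t)\|}\to0$$

pointwise and boundedly. Therefore

$$\|\hat f\|_{[R]}\to0\ \text{ for every }R,\qquad\int xf(x,\infty)\,dx\to0. \tag{4.10}$$

*Step 4: $\epsilon=O(r)$.* Suppose that $\epsilon/r\to\infty$. Then $\|f\|_2=1$ eventually, and $T\tau\to\infty$. By (4.6)–(4.9), $\|(I-\Pi)\hat f\|_2\to0$. By (4.10), $\|(1+|t|)^{-\gamma}\hat f\|_2\to0$. This contradicts (4.5). So $\epsilon=O(r)$, and the four conclusions follow from (4.7), (4.9) and (4.10). ∎

The lemma holds for arbitrary sequences. It therefore also holds for random $g$, with $O_P$ and $o_P$ in place of $O$ and $o$.

### 4.3. Proof of Lemma 3.1

*Step 1: sampling errors.* For square integrable $\varphi$, symmetrisation and Doob's inequality, applied after ordering the $Y_j$, give

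$$\mathbb E\Big|\frac1n\sum_j\varphi(X_j^e,Y_j)Z_j-\mathbb E\,\varphi(X^e,Y)Z\Big|_\infty^2\le\frac Cn\,\mathbb E|\varphi(X^e,Y)|^2. \tag{4.11}$$

The density of $X^e$ is at most $M$. So (4.11) and Plancherel's identity give, for all real $w$,

$$\mathbb E|N_n(w)|_\infty^2\le Cr^2,\qquad\mathbb E|N_n'(w)|_\infty^2\le CT^2r^2. \tag{4.12}$$

This proves $|L_n(x)|_\infty=O_P(r)$.

For $|t|\le T$ put $\xi=G_n-G$, $B(t)=e^{-ita}/\Phi_\eta(t)$ and $\zeta=B\xi$, so that $BG_n=\hat h+\zeta$. By (4.11), both $\mathbb E|\xi(t)|_\infty^2$ and $\mathbb E|\xi'(t)|_\infty^2$ are at most $C/n$. Since $\int_{-T}^T\omega^2\le CT$,

$$\big\|\omega|\zeta|_\infty\big\|_{[T]}=O_P(r). \tag{4.13}$$

Sobolev's inequality gives

$$\sup_{|t|\le T}\|\xi(t)\|\le C\big(\|\xi\|_{[T]}+\|\xi'\|_{[T]}\big)=O_P(\sqrt{T/n}). \tag{4.14}$$

*Step 2: the preliminary estimator.* We have $(I-\Pi_n)\hat h=-(I-\Pi_n)\zeta$. As $h\in\mathcal G$, (2.2) and (4.13) imply

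$$\|\omega(I-\Pi_n)\hat g_n\|_{[T]}\le\|\omega(I-\Pi_n)\hat h\|_{[T]}=O_P(r). \tag{4.15}$$

For these projections of rank at most one, $\|\Pi-\Pi_n\|=\|(I-\Pi_n)\hat h\|/\|\hat h\|$. Also $\|\hat g_n(t)\|\le C\|\hat h(t)\|$ by (4.1) and (4.2). Hence $\|\omega(I-\Pi)\hat g_n\|_{[T]}=O_P(r)$, and Lemma 4.2 applies to $e=g_n-h$. Since $a=\mathbb EX^e-\int xh(x,\infty)\,dx$ and $n^{-1/2}=o(r)$, we get

$$a_n-a=o_P(r),\qquad\ell_n-\ell=O_P(rT^{-1/2}). \tag{4.16}$$

*Step 3: the estimated kernel.* Write $B_n=(1+\rho)B$ and $\bar\rho(t)=|\rho(t)|/(1+|t|)$. Since $B_nG_n=\Pi_n\hat g_n$,

$$\rho\,(\hat h+\zeta)=\hat e-(I-\Pi_n)\hat g_n-\zeta .$$

By (4.14), $\sup_{|t|\le T}(1+|t|)\|\zeta(t)\|=O_P(Tr)=o_P(1)$. So, with probability tending to one, $\|\hat h+\zeta\|\ge c/(1+|t|)$ on $[-T,T]$. Lemma 4.2, (4.13) and (4.15) now give

$$\|\bar\rho\|_{[T]}=O_P(r),\qquad\|\bar\rho\|_{[R]}=o_P(r)\ \text{ for fixed }R. \tag{4.17}$$

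We use the decomposition

$$B_nG_n=\hat h+\rho\hat h+\zeta+\rho\zeta. \tag{4.18}$$

By the Cauchy–Schwarz inequality,

$$\int_{-T}^T\big(|\rho\hat h|_\infty+|\zeta|_\infty\big)dt=O_P(r\sqrt T),\qquad\int_{-T}^T|\rho\zeta|_\infty\,dt=O_P(Tr^2)=o_P(r). \tag{4.19}$$

*Step 4: the edges.* The function $\tilde\Psi_n(a_n+\cdot)$ has Fourier transform $\hat K(t/T)B_nG_n$. Thus, uniformly in $w$ and $y$,

$$T^{-1}\partial_x\tilde\Psi_n(a_n+w)=K(Tw)u-K(T(w-\ell))v+O(T^{-1})+O_P(r\sqrt T).$$

Take $w=0$ and $w=\ell_n$, and use (4.16) and the rapid decay of $K$. Since $r\sqrt T=o(T^{-1/2})$,

$$|u_n-u|_\infty+|v_n-v|_\infty+T|\ell_n-\ell|=o_P(T^{-1/2}).$$

Let $E_n$ be the echo operator built from $u_n,v_n,\ell_n$. The vectors $u,v$ are uniformly linearly independent. So, in the operator norm associated with $|\cdot|_\infty$,

$$\sup_{|t|\le T}\|E_n(t)-E(t)\|=o_P(T^{-1/2}). \tag{4.20}$$

*Step 5: the expansion.* With $x'=x-a_n$, definition (2.3) reads

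$$\Psi_n(x)=\frac1{2\pi}\int e^{-itx'}\hat K(t/T)\,E_n(t)B_n(t)G_n(t)\,dt .$$

Insert (4.18). By (4.19), the term $\rho\zeta$ contributes $o_P(r)$. By (4.19) and (4.20), replacing $E_n$ by $E$ in the terms $\rho\hat h$ and $\zeta$ costs $o_P(r)$. Three terms remain.

The term $E_n\hat h$ involves $K_T*h$ at $x'$ and $x'\pm\ell_n$. With probability tending to one, these points are at distance at least $1/(2M)$ from $0$ and $\ell$, and the last two lie outside $[0,\ell]$. The kernel $K$ decreases rapidly and its moments of positive order vanish, so $K_T*h=h+O(T^{-s})$ at all three points. By (4.16), this term contributes

$$h(x')+O_P(T^{-s})=\Psi(x)+O_P(T^{-s})+o_P(r).$$

The term $\rho E\hat h$ is where the echoes cancel. By (4.3), for any $R\ge1$ its contribution is at most

$$C\sqrt R\,\|\bar\rho\|_{[R]}+C\|\bar\rho\|_{[T]}\ \sup_y\Big(\int_{|t|>R}|\widehat{h'}(t,y)|^2dt\Big)^{1/2}.$$

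The functions $h'(\cdot,y)$, for $h\in\mathcal G$ and all $y$, form a relatively compact subset of $L^2(\mathbb R)$. So the last factor tends to zero uniformly as $R\to\infty$. By (4.17), the contribution is $o_P(r)$.

The term $E\zeta$ contributes exactly $L_n(x+a-a_n)$. For each $\epsilon>0$, we have $|a-a_n|\le\epsilon/T$ with probability tending to one. By (4.12),

$$\mathbb E\int_{-\epsilon/T}^{\epsilon/T}|L_n'(x+w)|_\infty\,dw\le C\epsilon r .$$

Hence this contribution is $L_n(x)+o_P(r)$. ∎

### 4.4. Proof of Theorem 3.2

Put $\theta(T)=T^{s+1/2}n^{-1/2}$. By (4.1), (4.2), (4.14) and $s>1$, every nonrandom $T\to\infty$ satisfies

$$c\,\frac{\mu(T)}{\theta(T)}-o_P(1)\le\frac{\mu_n(T)}{\theta(T)}\le C\,\frac{\mu(T)}{\theta(T)}+o_P(1).$$

The ratio $\mu(T)/\theta(T)$ is at least $(T_n^*/T)^{s+1/2}$ for $T\le T_n^*$, and at most this quantity for $T\ge T_n^*$. The ratio $\mu_n/\theta$ is nonincreasing. Hence $c_1T_n^*\le T_n\le c_2T_n^*$ with probability tending to one, for some constants $c_1,c_2>0$.

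This interval contains a bounded number of powers of two. Those with $\mu(T)<\theta(T)/(2C)$ are selected with probability tending to zero. The others have $r=O(T^{-s})$ and $Tr\to0$, so Lemma 3.1 applies to each of them. Thus $|\Psi_n(x)-\Psi(x)|_\infty=O_P((T_n^*)^{-s})$.

The bound for $F_n$ follows from $f_X(x)\ge1/M$. If $\Delta=\sup_y|F_n(y|x)-F(y|x)|<M^{-2}$, then (Q)(ii) gives $|q_n(x)-q(x)|\le M\Delta$, whether or not $F_n$ is monotone. Under (E.OS), $T_n^*$ is of order $n^{1/(2s+2\beta+1)}$. ∎

### 4.5. Proof of Theorem 3.3

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws have quantiles $2\Delta$ apart, any estimator errs by at least $\Delta$, under one of them, with probability at least $(1-V_n)/2$. Here $V_n$ is the total variation distance between the two samples. It stays away from one if the $\chi^2$ divergence for one observation is $O(1/n)$.

In all the examples $X$ and $Y$ take values in $[0,1]$, and we specify $\Psi$ on the unit square. Put $D_j(y)=y^j(1-y)$. Each $\Psi$ is a combination of $y$, $D_1$ and $D_2$, which are linearly independent in $\mathcal H$. So (C)(ii) holds, with $\kappa$ independent of $n$, as soon as two of the coefficient functions are fixed and their Fourier transforms have no common zero. For large $T$ the conditional densities lie in $[1/4,4]$. The other required assumptions are then immediate for large $M$.

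**(i)** Let $\psi_0$ be smooth and supported in $[-1,1]$, with $\psi_0(0)=1$ and $\hat\psi_0$ vanishing at zero to order at least $\beta$. Put

$$\psi(x)=T^{-s}\psi_0(T(x-\tfrac12)),\qquad\Psi_0=y+\tfrac12xD_1,\qquad\Psi_1=\Psi_0+\psi D_2 .$$

The transform $(e^{iz}-1)/(iz)$ of $\mathbf 1_{[0,1]}$ has only simple zeros, so it shares no zero with the transform of $x\mathbf 1_{[0,1]}$. The two values of $q(1/2)$ differ by at least $cT^{-s}$.

Let $f_\eta$ be the error density. For both Gamma laws and $T\ge4$, we have $f_{X^e}(w)\ge ce^{-3|w|/2}$ wherever $f_\eta*\psi\ne0$. On the lines $z=t\pm3i/4$,

$$|\Phi_\eta(z)|\le C(1+|t|)^{-\beta},\qquad|\hat\psi(z)|\le CT^{-s-1}\Big(\frac{1+|t|}T\Big)^\beta\Big(1+\frac{|t|}T\Big)^{-1}.$$

Plancherel's identity on these lines gives

$$\chi^2\le C\int e^{3|w|/2}(f_\eta*\psi)^2(w)\,dw\le CT^{-2s-2\beta-1}.$$

Take $T=n^{1/(2s+2\beta+1)}$.

**(ii)** Let $f_0$ be the equal mixture of the symmetric Gamma density and the Student density with five degrees of freedom. Both have positive characteristic functions, so $f_0$ satisfies (E.OS). Also $f_0(x)\ge c(1+|x|)^{-6}$. Suppose that a real function $k$ satisfies

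$$\int k=\int xk=0,\qquad|k(x)|\le CT^{-1}(1+|x|)^{-6}. \tag{4.21}$$

Then $|k*f_0|\le CT^{-1}f_0$ and $|\hat k|\le C/T$. For large $T$, $f_0+k*f_0$ is therefore an error density satisfying (A)(i) and (E.OS).

We compare a law $\Psi_0$ under the error density $f_0+k*f_0$ with a law $\Psi_1$ under $f_0$. The $L^1$ distance between the observed densities is at most the $L^1(\mathbb R^2)$ norm of $\partial_y(\Psi_0+k*\Psi_0-\Psi_1)$. Call a function negligible if its $L^1$ norm is $O(T^{-N})$ for every $N$.

Let $\varphi\ge0$ be a fixed small smooth function supported in $(1/4,3/4)$, with $\varphi(1/2)>0$. Put

$$\psi(x)=T^{-s-3}\frac{d^2}{dx^2}\big\{\varphi(x)\cos T(x-\tfrac12)\big\}.$$

Then $\int\psi=\int x\psi=0$, $\|\psi\|_{C^s}\to0$, and $|\psi(1/2)|$ is of order $T^{-s-1}$. For any nonzero compactly supported integrable $f$, the transforms of $f$ and $e^{\theta x}f$ have no common zero unless $i\theta$ is a difference of two zeros of $\hat f$. Below, $\theta\in(0,1)$ is chosen outside the relevant countable set.

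*Equal laws at the ends.* Let $f=c_0e^{-x}\mathbf 1_{[0,1]}$ be a probability density, and put

$$\Psi_0=fy+\varphi D_1+e^{\theta x}\varphi D_2,\qquad\Psi_1=\Psi_0+\psi y,\qquad k=\frac1{c_0}\sum_{j\ge0}e^{-j}(\psi+\psi')(\cdot-j).$$

Then (4.21) holds. Since $\sum_{j\ge0}e^{-j}f(x-j)=c_0e^{-x}\mathbf 1_{\{x>0\}}$ almost everywhere, we have $k*f=\psi$. Repeated integration by parts shows that $k*\varphi$ and $k*(e^{\theta x}\varphi)$ are negligible. The two values of $q(1/2)$ differ by at least $cT^{-s-1}$.

*No jumps at the ends.* Let $f$ be a smooth probability density on $\mathbb R$ which is positive exactly on $(0,1)$. Let $\chi$ be smooth and even, equal to one for $1/2\le|t|\le2$ and to zero outside $1/4\le|t|\le4$. Put

$$\Psi_0=f\,\big(y+\tfrac1{10}e^{\theta x}D_1\big)+\psi D_2,\qquad\Psi_1=\Psi_0+T^{-2}\psi D_2,\qquad\hat k(t)=T^{-2}\chi(t/T).$$

The conditional laws at the ends, defined by continuity, differ, and (4.21) holds. The functions $k*f$, $k*(e^{\theta x}f)$ and $k*\psi-T^{-2}\psi$ are negligible, because their Fourier transforms are $O(T^{-N})$ in every Schwartz seminorm. The two values of $q(1/2)$ differ by at least $cT^{-s-3}$.

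In both cases the observed densities differ by a negligible function. With $T=n^{\epsilon/(s+4)}$ we have $V_n\to0$, while the quantiles are eventually more than $2n^{-\epsilon}$ apart. ∎

### 4.6. Proof of Theorem 3.4

Here $r$ is of order $T^{\beta+1/2}n^{-1/2}$, $T^{-s}=o(r)$ and $Tr\to0$. By (4.11),

$$\mathbb E\sup_{|y-q|\le\epsilon}|N_n(x,y)-N_n(x,q)|^2\le Cr^2\sup_w\{\Psi(w,q+\epsilon)-\Psi(w,q-\epsilon)\}.$$

The last supremum tends to zero with $\epsilon$ by Dini's theorem. The functions $u$ and $v$ are continuous at $q$. Put $A_n=L_n(x,q)-pL_n(x,\infty)$. Lemma 3.1 then gives

$$\Psi_n(x,y)-p\Psi_n(x,\infty)=f_X(x)\{F(y|x)-p\}+A_n+o_P(r),$$

uniformly on any shrinking neighbourhood of $q$. As in Section 4.4, it also gives $q_n(x)-q=O_P(r)$. Hence

$$q_n(x)-q=-\frac{A_n}{f_X(x)f(q|x)}+o_P(r).$$

The variable $A_n$ is the centred mean of $n$ independent copies of

$$\sum_{j=-1}^1W(x+j\ell-X^e)\,U_j .$$

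The function $T^{-\beta-1}W(\cdot/T)$ has Fourier transform $\hat K(t)/\{T^\beta\Phi_\eta(Tt)\}$. By dominated convergence it converges in $L^2$ to a function of squared norm $c_K$. Each function $f_X(\cdot)\,\mathbb E(U_j^2|X=\cdot)$ is bounded, and is continuous except at $a$ and $b$. Since $\beta>0$, the error has no atoms, so $S_j$ is bounded and continuous. A change of variable now gives

$$T^{-2\beta-1}\,\mathbb E\big\{W^2(x+j\ell-X^e)U_j^2\big\}\to c_KS_j(x+j\ell).$$

On the same scale the cross terms vanish, because the rescaled kernels converge in $L^2$ and their centres are at least $T\ell$ apart. The means are $O(1)$. Finally, the summands are $O(T^{\beta+1})=o(\sqrt n\,T^{\beta+1/2})$, so Lindeberg's condition holds. ∎
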